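# Characterizing ResNet's Cost for Polynomials: All Monomials for the Price of $d\log p$ Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructive approximation theory for ReLU networks usually handles a polynomial by replacing each multiplication with a subnetwork of size $O(\log 1/\varepsilon)$. For a general polynomial of degree $p$ in $d$ variables, the resulting coefficient of $\log 1/\varepsilon$ grows like a power of the number $\binom{d+p}{d}$ of terms. We show that this growth comes from the method and is not necessary. One ResNet, with one neuron per block and $O(d\log(2p)\log(1/\varepsilon))+C_{d,p}$ tunable weights, approximates *all* monomials of degree at most $p$ simultaneously and uniformly on $[0,1]^d$. The constant in $O(\cdot)$ is absolute, and every polynomial is obtained by changing only the output layer. Conversely, almost every polynomial of degree $p\ge2$ needs $\frac d2\log_2(1/\varepsilon)-O(1)$ neurons. This determines the leading coefficient up to a factor $O(\log p)$, and up to a constant for bounded degree. The upper bound extends to nonsingular algebraic functions.

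## 1. Introduction

A deep ReLU network can multiply two numbers to accuracy $\varepsilon$ with $O(\log 1/\varepsilon)$ weights (Yarotsky, 2017). Many approximation theorems are built on this fact. The target is replaced by a polynomial, and each product in the polynomial is replaced by a subnetwork.

Liu, Liang and Chen (2024) carried out this program for ResNet (He et al., 2016). For a polynomial of degree $p$ with $M$ terms they obtain $O(pM\log(p/\varepsilon))$ tunable weights, and they prove a lower bound of order $\log 1/\varepsilon$. The two bounds agree in $\varepsilon$. However, a general polynomial in $d$ variables has $M=\binom{d+p}{d}$ terms, so their coefficients can differ exponentially. Those authors single out the dependence of lower bounds on $d$ as an open direction. The underlying question is: *how many tunable weights does each further bit of accuracy cost?*

A natural guess is the number of multiplications needed to evaluate the polynomial. We show that the true cost can be exponentially smaller. Our **contributions** are as follows.

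▷ In Sec. 3, we show that a polynomial whose Hessian has rank $r$ costs at least $r/2$ neurons per bit. For almost every polynomial of degree at least two, $r=d$.

▷ In Sec. 4, we prove our main result, Theorem 3: all $\binom{d+p}{d}$ monomials together cost $O(d\log 2p)$ weights per bit. The same bound holds for every polynomial and for every nonsingular algebraic function of degree $p$.

▷ Consequently, at high accuracy, the arithmetic complexity of a polynomial has little bearing on its network size. Matrix multiplication costs a constant number of weights per entry and bit. The permanent costs at most a logarithmic factor more.

**Table 1.** Bounds on the coefficient of $\log(1/\varepsilon)$ in the number of tunable weights as $\varepsilon\to0$. Here $M=\binom{d+p}{d}$ and $p\ge 2$.

| Source | Target | Bound |
|---|---|---|
| Liu et al. (2024), Thm. 4 | one polynomial | $O(pM)$ |
| Paterson & Stockmeyer (1973) with Yarotsky (2017) | one polynomial | $O_d(\sqrt M)$ |
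| **Theorem 3** | all $M$ monomials at once | $O(d\log p)$ |
| Liu et al. (2024), Thm. 2 | worst polynomial, $p\ge d$ | at least a constant |
| **Theorem 1** | almost every polynomial | at least $d/2$ |

### 1.1. Related Work

**Polynomial approximation.** Product-by-product constructions appear in Yarotsky (2017), Liang & Srikant (2017), DeVore et al. (2021) and Liu et al. (2024). The baby-step/giant-step method of Paterson & Stockmeyer (1973) lowers the number of products to $O_d(\sqrt M)$. Kratsios et al. (2026) use a splitting of this kind for networks. We know of no earlier bound with a smaller leading coefficient for general multivariate polynomials.

**Lower bounds.** Yarotsky (2017), Safran & Shamir (2017) and Liu et al. (2024) count linear pieces along a line. Theorem 1 is a volume version of that argument.

**ResNet and bit extraction.** Lin & Jegelka (2018) proved that one neuron per block suffices for universality. We use bit extraction (Bartlett et al., 1998) and the packing of several integers into one real number, as in Vardi et al. (2022). Lu et al. (2021) repair the discontinuities of bit extraction with shifted copies of a network. Such copies are too expensive for our bound.

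**Algorithms.** Several ingredients come from outside approximation theory:

- splitting an argument into blocks of doubling length, known as the bit-burst method (Brent, 1976);
- evaluating polynomials by Chinese remaindering and tables (Kedlaya & Umans, 2011);
- computing through many small residue fields of one global field (Chudnovsky & Chudnovsky, 1988);
- amortizing many evaluations of one function (Uhlig, 1974; Paul, 1976);
- the explicit Chinese remainder theorem (see Bernstein & Sorenson, 2007).

## 2. Mathematical Modeling of ResNet and Proof Ideas

### 2.1. Mathematical modeling of ResNet

We use the model of Liu et al. (2024). Let $\sigma(y)=\max\{y,0\}$, applied coordinatewise. A ResNet is a map

$$R=\mathcal L\circ(\mathcal T^{[L]}+\mathrm{Id})\circ\cdots\circ(\mathcal T^{[1]}+\mathrm{Id})\circ\mathcal A,\qquad \mathcal T^{[i]}(z)=V_i\,\sigma(W_iz+b_i),$$

where $\mathcal A:\mathbb R^d\to\mathbb R^Q$ and the output layer $\mathcal L$ are affine. We write $R\in\mathcal{RN}(Q,N,L)$ if each block has at most $N$ neurons. The $Q$ coordinates of $z$ are called *channels*. The *tunable weights* are the nonzero parameters. We allow vector outputs when this is stated.

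### 2.2. Problem statement

Let $W(f,\varepsilon)$ be the least number of tunable weights of a ResNet, with any $Q,N,L$, whose uniform error for $f$ on $[0,1]^d$ is at most $\varepsilon$. Let $\mathcal P(d,p)$ be the space of real polynomials of degree at most $p$ in $d$ variables. We study $W(P,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

All logarithms have base 2. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise. Throughout,

$$M=\binom{d+p}{d},\qquad J=\lceil\log p\rceil,\qquad k=d(J+1)\le 2d\log(2p).$$

### 2.3. Proof Ideas and Novelty

Suppose that we want $n$ bits of each of $M$ monomials with $O(kn)$ weights. The network cannot even afford to produce the $Mn$ output bits. Table 2 outlines how it avoids doing so.

**Table 2.** Outline of the construction in Appendix C.

| Stage | Operation | Cost |
|---|---|---|
| 1 | Round each input twice, to an even and to an odd grid point | $O(dn)$ |
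| 2 | Split each rounded input into $J+1$ algebraic integers and compute their residues | $O(kn)$ |
| 3 | Collect the residues into short keys and sort them | $O(kn)$ |
| 4 | Recover all monomials from weighted histograms of the keys | $O(n)$ |
| 5 | Discard candidates affected by a rounding boundary | $O(n)$ |

**Many identical small problems.** Chinese remaindering over $\mathbb Z$ gives one problem per prime, so no work can be shared. We approximate the inputs in $\mathbb Z[\sqrt2,\sqrt3,\sqrt5,\dots]$. Each prime $q$ then gives many problems over the same field $\mathbb F_{q^2}$. Bit-burst truncation keeps the total length of the moduli at $O(n)$, whatever the degree.

**Histograms shared by all outputs.** Reconstruction from residues is linear over $\mathbb R$, apart from some short integer corrections. For every monomial, the linear part is a linear function of the same weighted histograms. Only the corrections are computed digit by digit.

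**Rounding boundaries as erasures.** We split the primes into $2d$ groups, any $d$ of which suffice for reconstruction. We arrange that each input coordinate spoils at most one group. Uniform approximation then costs only a constant factor.

## 3. Lower Bounds on ResNet's Cost for Polynomials

The proofs for this section are in Appendix B.

**Theorem 1.** *Let $P$ be a polynomial whose Hessian has rank $r\ge1$ at some point. Every ResNet with uniform error at most $\varepsilon$ for $P$ on $[0,1]^d$ has at least*

$$\frac r2\log\frac1\varepsilon-O_P(1)$$

*neurons. The same lower bound holds for $W(P,\varepsilon)$.*

For $p\ge2$, almost every $P\in\mathcal P(d,p)$ has $r=d$. So does $x_1\cdots x_d$ for $d\ge2$. The construction of Liu et al. (2024) for this single product therefore has a leading coefficient of optimal order.

The next result shows that an upper bound with a small leading coefficient must contain a large term independent of $\varepsilon$.

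**Proposition 2.** *For $p\ge d$, some $P=\sum_\alpha c_\alpha x^\alpha\in\mathcal P(d,p)$ with $\sum_\alpha|c_\alpha|\le1$ satisfies $W(P,3^{-d-1})=\Omega(2^{d/2})$.*

## 4. Upper Bounds on ResNet's Cost for Polynomials

Theorems 3 and 4 are proved in Appendix C, and Theorem 5 in Appendix D.

### 4.1. Approximating All Monomials

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $d,p\ge1$ and $0<\varepsilon\le1/2$, there is a ResNet $R=(R_\alpha)_{|\alpha|\le p}\in\mathcal{RN}(Q,1,L)$ with $M$ outputs such that*

$$|R_\alpha(x)-x^\alpha|\le\varepsilon\qquad\text{for all }x\in[0,1]^d\text{ and all }|\alpha|\le p.$$

*The numbers $Q$ and $L$ and the number of tunable weights are each at most*

$$Ck\log\frac1\varepsilon+2^{Ck^2}.\tag{1}$$

For example, $x_1\cdots x_d$ alone costs at least $d/2$ weights per bit. All $2^d$ multilinear monomials together cost $O(d\log d)$.

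### 4.2. Approximating Polynomials

**Theorem 4.** *For every $P=\sum_\alpha c_\alpha x^\alpha\in\mathcal P(d,p)$ and $0<\varepsilon\le 1/2$, a ResNet with one neuron per block and size bounded as in (1) has uniform error at most $\varepsilon\sum_\alpha|c_\alpha|$. Only its output layer depends on $P$, and this dependence is linear. For $p\ge2$ and almost every $P\in\mathcal P(d,p)$,*

$$\frac d2\le\liminf_{\varepsilon\to0}\frac{W(P,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{W(P,\varepsilon)}{\log(1/\varepsilon)}\le C'd\log(2p),$$

*where $C'$ is absolute. The last inequality holds for every $P$.*

**Comparison with product-by-product constructions.** An arithmetic circuit with $s$ nonscalar products and arbitrary linear operations has at most $2(d+s+1)^2$ parameters. Hence almost every $P\in\mathcal P(d,p)$ needs $s\ge\sqrt{M/2}-d-1$. This is the counting argument of Paterson & Stockmeyer (1973). For $p=d$, the required number of products is exponential in $d$, whereas Theorem 4 gives $O(d\log d)$ weights per bit.

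**Matrix multiplication.** The entries of the product of two $b\times b$ matrices are quadratic polynomials in $2b^2$ variables. Theorem 3 gives all of them with $O(b^2\log 1/\varepsilon)+O_b(1)$ weights. This order is optimal, because the trace of the product has a Hessian of rank $2b^2$.

**The permanent.** For $b\ge2$, the Hessian of the $b\times b$ permanent at the all-ones matrix $E$ is $(b-2)!\,(E-I)\otimes(E-I)$, which is nonsingular. The permanent therefore costs between $b^2/2$ and $O(b^2\log b)$ weights per bit.

**Scope.** These are high-accuracy results. The first term of (1) dominates only when $\log(1/\varepsilon)$ exceeds about $2^{Ck^2}$. Proposition 2 shows that an exponential additive term is necessary, but ours is not known to be optimal. The construction uses large real weights and exact arithmetic. Its number of channels grows with the accuracy, whereas Liu et al. (2024) use $Q=d+4$.

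### 4.3. Approximating Algebraic Functions

**Theorem 5.** *Let $F(x,y)$ be a real polynomial of degree at most $p$ in $d+1$ variables. Let $f\in C([0,1]^d)$ satisfy $F(x,f(x))=0$ and $\partial_yF(x,f(x))\ne0$ for all $x\in[0,1]^d$. Then, as $\varepsilon\to0$,*

$$W(f,\varepsilon)\le O\big(d\log(2p)\log(1/\varepsilon)\big)+O_{F,f}\big(\log\log(1/\varepsilon)\big).$$

*One neuron per block suffices.*

Examples include rational functions whose denominator has no zero on the cube, and eigenvalues of symmetric polynomial matrices that remain simple on the cube.

## 5. Conclusion

For a general polynomial of degree $p\ge2$ in $d$ variables, each bit of accuracy asymptotically costs a ResNet between $d/2$ and $O(d\log p)$ tunable weights. The number of terms affects only an additive constant. We have not determined whether the factor $\log p$ is necessary, or whether the same bound holds with a number of channels independent of $\varepsilon$.

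## References

Ajtai, M., Komlós, J., and Szemerédi, E. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3, 1983.

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

Bernstein, D. J. and Sorenson, J. P. Modular exponentiation via the explicit Chinese remainder theorem. *Math. Comp.*, 76, 2007.

Besicovitch, A. S. On the linear independence of fractional powers of integers. *J. London Math. Soc.*, 15, 1940.

Brent, R. P. The complexity of multiple-precision arithmetic. In *The Complexity of Computational Problem Solving*, 1976.

Chudnovsky, D. V. and Chudnovsky, G. V. Algebraic complexities and algebraic curves over finite fields. *J. Complexity*, 4, 1988.

DeVore, R., Hanin, B., and Petrova, G. Neural network approximation. *Acta Numerica*, 30, 2021.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

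He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. *CVPR*, 2016.

Kedlaya, K. and Umans, C. Fast polynomial factorization and modular composition. *SIAM J. Comput.*, 40, 2011.

Kratsios, A., Brugiapaglia, S., Kim, B. J., Cousins, G., and Sáez de Ocáriz Borde, H. Algorithmic foundations of deep learning: Complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

Liang, S. and Srikant, R. Why deep neural networks for function approximation? *ICLR*, 2017.

Lin, H. and Jegelka, S. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.

Liu, C., Liang, E., and Chen, M. Characterizing ResNet's universal approximation capability. *ICML*, 2024.

Lu, J., Shen, Z., Yang, H., and Zhang, S. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

Paterson, M. and Stockmeyer, L. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 2, 1973.

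Paul, W. J. Realizing Boolean functions on disjoint sets of variables. *Theoret. Comput. Sci.*, 2, 1976.

Safran, I. and Shamir, O. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

Uhlig, D. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes*, 15, 1974.

Vardi, G., Yehudai, G., and Shamir, O. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## A. Preliminaries

### A.1. Programs

A *program* is a sequence of instructions. Each defines a new variable as $ay+a'y'+a''$ or $\sigma(ay+a'y'+a'')$, where $y,y'$ are inputs or earlier variables and $a,a',a''$ are real constants. Its *cost* is the number of instructions. A linear combination of $r$ variables costs $O(r)$. A minimum, maximum or absolute value costs $O(1)$.

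A program of cost $s$ on $d$ inputs gives a ResNet in $\mathcal{RN}(d+s,1,2s)$. Give each new variable its own channel, initially zero. A ReLU instruction is one block, and a linear instruction is two blocks because $y=\sigma(y)-\sigma(-y)$. Apart from the output layer, there are at most $d+8s$ nonzero weights.

A program returns real numbers on every input. When a statement below has a hypothesis on the inputs, nothing is claimed about the values returned otherwise.

### A.2. Digits and packing

**Lemma 6.**

1. *If $y\in[0,2^b)$ has fractional part at most $15/16$, the binary digits of $\lfloor y\rfloor$ can be computed at cost $O(b)$.*
2. *For a fixed integer $q\ge1$ and an integer input $y\in[0,2^b)$, the remainder $y\bmod q$ can be computed at cost $O(b)$.*
3. *Let $A$ be a fixed $r\times a$ matrix of nonnegative integers. If $y$ is a vector of nonnegative integers and all entries of $Ay$ are less than $2^b$, these entries and their binary digits can be computed at cost $O(a+rb)$.*

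*Proof.* For $i=b-1,\dots,0$, compute

$$\beta_i=16\big(\sigma(y-2^iq+\tfrac1{16})-\sigma(y-2^iq)\big)$$

and replace $y$ by $y-2^iq\beta_i$. The fractional part of $y$ stays at most $15/16$, so $\beta_i$ is the indicator of $y\ge2^iq$. This is long division. It proves (2), and with $q=1$ it proves (1).

For (3), number the rows from $0$ and form

$$\sum_{j=1}^a\Big(\sum_{i=0}^{r-1}2^{bi}A_{ij}\Big)y_j=\sum_{i=0}^{r-1}2^{bi}(Ay)_i.$$

The left side costs $O(a)$. By (1), its $rb$ binary digits cost $O(rb)$. They are the digits of the entries of $Ay$. ∎

### A.3. Tables and histograms

We use the theorem of Ajtai, Komlós and Szemerédi (1983): $r$ numbers can be sorted by a fixed network of $O(r\log r)$ compare-and-exchange operations.

**Lemma 7.** *Fix real numbers $\lambda_1,\dots,\lambda_r$ and a table $\tau:\{0,\dots,T-1\}\to\mathbb R$. Given integer keys $\kappa_1,\dots,\kappa_r\in[0,T)$, a program of cost $O((r+T)\log(r+T))$ computes all the values $\tau(\kappa_w)$ and the weighted histogram*

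$$H(\kappa)=\sum_{w:\,\kappa_w=\kappa}\lambda_w\qquad(0\le\kappa<T).$$

*Proof.* For integers $y,y'$, the indicator of $y>y'$ is $\sigma(y-y')-\sigma(y-y'-1)$. For $\beta\in\{0,1\}$ and $|v|\le B$,

$$\beta v=\sigma(v-B(1-\beta))-\sigma(-v-B(1-\beta)).$$

So two items, each with an integer rank and a bounded real load, can be compared and exchanged at cost $O(1)$. There are finitely many possible inputs, so one bound $B$ serves throughout.

Create an item of rank $2\kappa_w+1$ for each $w$, and a marker of rank $2\kappa$ for each $\kappa=0,\dots,T$. Sort them by rank and compute the prefix sums of their loads. Then undo the exchanges, using the stored comparison bits, to return each prefix sum to the original position of its item. We run this procedure twice.

First give marker $\kappa$ the load $\tau(\kappa)-\tau(\kappa-1)$, where $\tau(-1)=\tau(T)=0$, and give the other items load zero. Item $w$ receives $\tau(\kappa_w)$.

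Next give item $w$ the load $\lambda_w$ and the markers load zero. Marker $\kappa$ receives $\sum_{w:\kappa_w<\kappa}\lambda_w$. Consecutive differences give $H$. ∎

## B. Proof of Theorem 1 and Proposition 2

### B.1. Proof of Theorem 1

Delete all neurons with no nonzero outgoing weight, and let $U$ be the number that remain. The network $R$ has at least $U$ tunable weights, so it suffices to bound $U$.

A symmetric matrix of rank $r$ has a nonzero principal $r\times r$ minor. The corresponding minor of the Hessian is thus a nonzero polynomial, and it is nonzero at some interior point of $[0,1]^d$. Fix the other $d-r$ coordinates at this point. We obtain an $r$-dimensional cube $D$ on which the restriction $\bar P$ satisfies $|\det\nabla^2\bar P|\ge\gamma>0$.

Partition $D$ according to which neurons have positive input. There are at most $2^U$ parts. By induction over the blocks, each part is convex and $R$ is affine on it.

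Let $Z$ be the closure of a part of positive volume, and let $\mathbb B$ be the unit ball of $\mathbb R^r$. By John's theorem, $Z$ contains an ellipsoid $z+A\mathbb B$ with $\operatorname{vol}Z\le r^r|\det A|\operatorname{vol}\mathbb B$. On $\mathbb B$, the function $y\mapsto(\bar P-R)(z+Ay)$ is a polynomial of degree at most $\deg P$, bounded by $\varepsilon$. All norms on this space of polynomials are equivalent. Hence its Hessian at zero, $A^{\mathsf T}\nabla^2\bar P(z)A$, has entries $O_P(\varepsilon)$.

Taking determinants gives $\gamma(\det A)^2=O_P(\varepsilon^r)$, so $\operatorname{vol}Z=O_P(\varepsilon^{r/2})$. Therefore $\operatorname{vol}D\le2^U\,O_P(\varepsilon^{r/2})$, which proves the theorem. ∎

### B.2. Proof of Proposition 2

For $A\subseteq\{0,1\}^d$, put

$$P_A(x)=3^{-d}\sum_{v\in A}\ \prod_{i:v_i=1}x_i\prod_{i:v_i=0}(1-x_i).$$

The absolute values of its coefficients sum to at most $1$. If a network approximates $P_A$ to within $3^{-d-1}$, thresholding its output at $3^{-d}/2$ recovers $A$ on $\{0,1\}^d$.

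Suppose that every $P_A$ has such a network with at most $W=\lfloor c2^{d/2}\rfloor$ weights. After unused neurons, channels and blocks are deleted, there are $(W+d+1)^{O(W)}$ possible architectures and patterns of nonzero weights.

Goldberg & Jerrum (1995) show that a class with $W$ real parameters, evaluated by $s$ arithmetic operations and comparisons, has VC dimension $O(Ws)$. Here $s=O(W)$, so each pattern has VC dimension $O(c^22^d)$. For a small absolute constant $c$, Sauer's lemma shows that each pattern realizes at most $2^{2^{d-1}}$ sets. For small $c$ there are also fewer than $2^{2^{d-1}}$ patterns. They cannot realize all $2^{2^d}$ sets, a contradiction. ∎

## C. Proof of Theorems 3 and 4

### C.1. Parameters

Let $C_0$ be a sufficiently large absolute integer. Let $u$ be the least integer with $u\ge24C_0k^2$ and $2^u\ge2\log(1/\varepsilon)$. Set

$$n=2^u,\quad m=\Big\lfloor\frac u{24k}\Big\rfloor,\quad \ell=2^m,\quad t=u-m,\quad K=2^t=\frac n\ell,\quad T=\ell^{12k}.$$

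Then $m\ge C_0k$. For large $C_0$, it follows that

$$u\le48km,\qquad \ell\ge2^{6k}u^2,\qquad T\le\sqrt n.\tag{2}$$

We also have $d,p,M\le2^k$, since $M\le(p+1)^d$.

We will construct a program of cost $O(kn)$ that approximates every monomial to within $2^{-n/2}\le\varepsilon$. Since $n\le4\log(1/\varepsilon)+2^{24C_0k^2}$, Sec. A.1 then gives Theorem 3.

### C.2. A ring with many small quotients

Let $D_1,\dots,D_t$ be the first $t$ primes. By Chebyshev's estimates, $D_t\le u^2\le\ell$. Define

$$\mathbb A=\mathbb Z[\sqrt{D_1},\dots,\sqrt{D_t}]\subset\mathbb R,\qquad e_S=\prod_{i\in S}\sqrt{D_i}\quad(S\subseteq\{1,\dots,t\}).$$

The $K$ numbers $e_S$ are linearly independent over $\mathbb Q$ (Besicovitch, 1940). So each $a\in\mathbb A$ has unique integer coordinates $a_S$ with $a=\sum_Sa_Se_S$, and $\mathbb A\cong\mathbb Z[Y_1,\dots,Y_t]/(Y_i^2-D_i)_{i\le t}$. Put $\Delta=\sum_Se_S\le(1+u)^u$.

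For $\chi\in\{\pm1\}^t$, write $\chi_S=\prod_{i\in S}\chi_i$ and $a^\chi=\sum_S\chi_Sa_Se_S$. Each map $a\mapsto a^\chi$ is a ring homomorphism. Hence $\|a\|=\max_\chi|a^\chi|$ is subadditive and submultiplicative. Since $a_Se_S=K^{-1}\sum_\chi\chi_Sa^\chi$, we have $|a_S|\le\|a\|$.

**Lemma 8.** *For $\theta\in[0,1]$ and $B\ge0$, there is $\xi\in\mathbb A$ with $|\xi-\theta|\le2^{-B}$ and $\|\xi\|\le2\Delta^32^{2B/K}$.*

*Proof.* Let $A=\lceil(2^B\Delta^2)^{1/(K-1)}\rceil$. Since $K\ge4$, we have $A\le2\Delta\,2^{2B/K}$.

The $(A+1)^K$ elements with coordinates in $\{0,\dots,A\}$ are distinct points of $[0,A\Delta]$. Two of them have a difference $\beta\ne0$ with $|\beta|\le\Delta A^{1-K}$. Also $\|\beta\|\le A\Delta$.

Let $\zeta\in\mathbb A$ have coordinates $\zeta_S=\lfloor\theta/(\beta Ke_S)\rfloor$. Then $|\zeta-\theta/\beta|\le\Delta$. For $\chi\ne(1,\dots,1)$ we have $\sum_S\chi_S=0$, and so $|\zeta^\chi|\le\Delta$.

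Take $\xi=\beta\zeta$. Then $|\xi-\theta|\le\Delta^2A^{1-K}\le2^{-B}$, which also gives $|\xi|\le2$. Every other conjugate of $\xi$ has absolute value at most $A\Delta^2$. ∎

**Primes.** Put $\nu=\lceil8\ell/(dm)\rceil$. By (2), $dm\le\ell$, so $2d\nu\le18\ell/m$. By Chebyshev's estimates we can choose disjoint sets $\mathcal Q_1,\dots,\mathcal Q_{2d}$, each consisting of $\nu$ primes in $(\ell,\ell^2)$.

Let $\Pi$ be the product of all chosen primes. For a set $I\subset\{1,\dots,2d\}$ of size $d$, let $\Pi_I$ be the product of the primes in $\bigcup_{g\in I}\mathcal Q_g$. Then

$$2^{8\ell}\le\Pi_I\le\Pi\le2^{36\ell}.\tag{3}$$

**Residues.** For each chosen prime $q$, fix square roots $r_i\in\mathbb F_{q^2}$ of the $D_i$. They are nonzero because $q>D_t$. The assignment $\sqrt{D_i}\mapsto\chi_ir_i$ defines a ring homomorphism $\phi_{q,\chi}:\mathbb A\to\mathbb F_{q^2}$. Fix also an $\mathbb F_q$-basis of $\mathbb F_{q^2}$ whose first element is $1$.

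A *query* is a triple $w=(q,\chi,c)$ with $c\in\{0,1\}$. Write $q_w=q$, and let $\phi_w(a)\in\{0,\dots,q-1\}$ be coordinate $c$ of $\phi_{q,\chi}(a)$. Let $\Omega_g$ be the set of queries with $q\in\mathcal Q_g$, and let $\Omega=\bigcup_g\Omega_g$. Then

$$|\Omega|=4d\nu K\le36n/m\le n.\tag{4}$$

In $\mathbb F_{q^2}$ we have $a_S=\big(K\prod_{i\in S}r_i\big)^{-1}\sum_\chi\chi_S\,\phi_{q,\chi}(a)$. Taking the first coordinate gives fixed integers $\gamma_{S,w}\in[0,q_w)$ such that

$$a_S\equiv\sum_{w:\,q_w=q}\gamma_{S,w}\,\phi_w(a)\pmod q\qquad\text{for all }a\in\mathbb A.\tag{5}$$

### C.3. Truncated monomials

For $0\le j\le J$ put $B_j=2^{j-J}n$. Thus $B_J=n$ and $pB_0\le n$. By Lemma 8, for $0\le a\le n$ we can choose $\zeta_{j,a}\in\mathbb A$ with

$$|\zeta_{j,a}-2^{a-n}|\le\frac{2^{-B_j}}{4n},\qquad\|\zeta_{j,a}\|\le8n\Delta^32^{2B_j/K}.$$

For an integer $X\in[0,2^n]$ with binary digits $b_0,\dots,b_n$, define

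$$\xi_j(X)=\sum_{a=0}^nb_a\zeta_{j,a},\qquad h_0=\xi_0,\qquad h_j=\xi_j-\xi_{j-1}\quad(j\ge1).$$

Then $|\xi_j(X)-2^{-n}X|\le2^{-B_j-1}$. With $\Gamma=32n^2\Delta^3$, it follows that

$$|h_0(X)|\le2,\qquad |h_j(X)|\le2^{-B_j/2}\ \ (j\ge1),\qquad\|h_j(X)\|\le\Gamma2^{2B_j/K}\ \ (j\ge0).\tag{6}$$

For large $C_0$ we have $\log\Gamma\le u^2$.

Write $x^\alpha=x_{i_1}\cdots x_{i_r}$, where $r\le p$. Define an integer polynomial in the $k$ variables $y_{i,j}$ by

$$G_\alpha(y)=\sum_{\substack{0\le j_1,\dots,j_r\le J\\ B_{j_1}+\dots+B_{j_r}\le3n}}y_{i_1,j_1}\cdots y_{i_r,j_r},$$

with $G_0=1$.

**Lemma 9.** *Let $x\in[0,1]^d$, and let $X_i\in[0,2^n]$ be integers with $|X_i-2^nx_i|\le1$. Let $G\in\mathbb A$ be the value of $G_\alpha$ at $y_{i,j}=h_j(X_i)$. Then $\|G\|\le2^{7\ell}$ and $|G-x^\alpha|\le2^{-n/2}$.*

*Proof.* There are at most $(J+1)^p$ terms. By (6), each has norm at most $\Gamma^p2^{6n/K}=\Gamma^p2^{6\ell}$. By (2), $p\log((J+1)\Gamma)\le2^k(k+u^2)\le\ell$. This proves the first bound.

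Without the constraint on the $B_j$, the sum would equal $\prod_i\xi_J(X_i)^{\alpha_i}$. Each factor has absolute value at most $2$ and lies within $2^{1-n}$ of the corresponding $x_i$. So this product is within $p2^{p-n}$ of $x^\alpha$.

In an omitted term, the indices equal to zero contribute at most $pB_0\le n$ to $B_{j_1}+\dots+B_{j_r}$. The other indices therefore contribute more than $2n$. By (6), the term has absolute value at most $2^{p-n}$. The total error is at most

$$\big((J+1)^p+p\big)2^{p-n}\le2^{p(J+1)+1-n}\le2^{\ell-n}\le2^{-n/2}.\qquad∎$$

### C.4. Proof of Theorem 3

**Step 1: Round the inputs and define the cases.** For $s\in\{0,1\}$ put

$$\rho_{i,s}=\operatorname{dist}(2^nx_i,\ s+2\mathbb Z).$$

Then $\rho_{i,0}$ is the $n$-fold iterate of $y\mapsto1-|2y-1|$ at $x_i$, and $\rho_{i,1}=1-\rho_{i,0}$. These numbers are computed exactly at total cost $O(dn)$.

Call $(i,s)$ *clean* if $\rho_{i,s}\le7/8$. In that case let $X_{i,s}\in[0,2^n]$ be the point of $s+2\mathbb Z$ nearest to $2^nx_i$. We have

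$$X_{i,s}=s+2\big\lfloor(2^nx_i-s+1)/2\big\rfloor,$$

and the argument of the floor has fractional part in $[1/16,15/16]$. By Lemma 6(1), a program of cost $O(n)$ gives the digits of $X_{i,s}$ whenever $(i,s)$ is clean.

Put $\eta=1/(32d+16)$ and $\theta_g=5/8+4g\eta$ for $1\le g\le2d$. All $\theta_g$ are less than $7/8$. Define the *masks*

$$\beta_{g,i,s}=\min\Big\{1,\ \sigma\Big(\frac{\theta_g+\eta-\rho_{i,s}}{2\eta}\Big)\Big\}.$$

A *case* is a pair $(\mathbf s,I)$, where $\mathbf s=(s_1,\dots,s_d)\in\{0,1\}^d$ and $I\subset\{1,\dots,2d\}$ has size $d$. Let $\psi_{\mathbf s,I}(x)$ be the minimum of the numbers

$$5-8\rho_{i,s_i}\quad(i\le d),\qquad\frac{|\rho_{i,s}-\theta_g|}{\eta}-1\quad(i\le d,\ s\in\{0,1\},\ g\in I).$$

Call the case *valid* at $x$ if $\psi_{\mathbf s,I}(x)\ge0$. We need two facts.

**(a)** In a valid case, every mask with $g\in I$ is $0$ or $1$. If such a mask $\beta_{g,i,s}$ is $1$, then $(i,s)$ is clean. Moreover, $\beta_{g,i,s_i}=1$ for all $i$ and $g$. These statements follow from the definitions, since $5/8\le\theta_g-\eta<7/8$.

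**(b)** For every $x$, some case has $\psi_{\mathbf s,I}(x)\ge1$. To see this, choose $s_i$ with $\rho_{i,s_i}\le1/2$. The intervals $(\theta_g-2\eta,\theta_g+2\eta)$ are disjoint and lie above $1/2$. For each $i$, at most one of $\rho_{i,0},\rho_{i,1}$ exceeds $1/2$. So at least $d$ of the $2d$ intervals contain no $\rho_{i,s}$, and we take $I$ among their indices.

There are at most $8^d$ cases. A *label* is a triple $\mu=(\mathbf s,I,\alpha)$ with $|\alpha|\le p$. Let $\mathcal M$ be the set of labels. Then $|\mathcal M|\le2^{4k}$, and (2) gives

$$du\,|\mathcal M|\le\ell\le\sqrt n.\tag{7}$$

The masks and the functions $\psi_{\mathbf s,I}$ cost $O(d^28^d)=O(n)$ in total.

**Step 2: Compute the residues.** Fix $(i,s,j)$ and suppose that $(i,s)$ is clean. We compute $\phi_w(h_j(X_{i,s}))$ for all $w\in\Omega$ at cost $O(n)$.

By definition, $h_j(X_{i,s})=\sum_ab_a\delta_a$, where the $b_a$ are the digits of $X_{i,s}$ and the $\delta_a\in\mathbb A$ are fixed. By the Chinese remainder theorem, choose integers $A_{(\chi,c),a}\in[0,\Pi)$ congruent to $\phi_{(q,\chi,c)}(\delta_a)$ modulo each chosen prime $q$. Then

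$$y_{\chi,c}=\sum_aA_{(\chi,c),a}\,b_a\equiv\phi_{(q,\chi,c)}\big(h_j(X_{i,s})\big)\pmod q.$$

By (3), each of these $2K$ integers is less than $2^{37\ell}$. Lemma 6(3) gives all their digits at cost $O(n+K\ell)=O(n)$.

Now fix one $y_{\chi,c}$, with digits $b'_a$. Consider the sums $\sum_ab'_a(2^a\bmod q)$, one for each chosen prime. There are at most $18\ell/m$ sums, and each is at most $37\ell^3$, so it has $O(m)$ digits. Lemma 6(3) computes them at cost $O(\ell)$. Lemma 6(2) reduces each modulo its prime, again at total cost $O(\ell)$. Over all $(\chi,c)$ this costs $O(K\ell)=O(n)$.

There are $2k$ triples $(i,s,j)$, each with its own subprogram. Step 2 therefore costs $O(kn)$.

**Step 3: Form and sort the keys.** For a query $w=(q,\chi,c)\in\Omega_g$, take the $4k$ outputs of Step 2 that represent both coordinates of $\phi_{q,\chi}(h_j(X_{i,s}))$, for all $i,s,j$. Replace each output $y$ belonging to $(i,s)$ by

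$$\min\{\sigma(y),\ \ell^2\beta_{g,i,s}\}.$$

This is zero when the mask is zero, whatever the value of $y$. It is the correct residue when the mask is one and $(i,s)$ is clean.

Form the key $\kappa_w$ by using $q$, $c$ and these $4k$ numbers as digits in base $\ell^2$. This costs $O(k|\Omega|)=O(kn)$ in total. By (a), if $(\mathbf s,I)$ is valid and $g\in I$, then every key in $\Omega_g$ is an integer in $[0,T)$. Its digits belonging to the pairs $(i,s_i)$ are the correct residues.

For each label $\mu=(\mathbf s,I,\alpha)$ we define a fixed table $\tau_\mu:\{0,\dots,T-1\}\to\{0,\dots,\ell^2-1\}$. Read $q$ and $c$ from the key. The value is zero unless $q$ is a prime divisor of $\Pi_I$ and $c\in\{0,1\}$. Otherwise it is obtained as follows.

1. Interpret the digits belonging to the pairs $(i,s_i)$ as $k$ elements of $\mathbb F_{q^2}$.
2. Evaluate $G_\alpha$ at these elements and take coordinate $c$.
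3. Multiply by $v_{I,q}=(\Pi_I/q)^{-1}\bmod q$ and reduce modulo $q$.

Number the labels by $\iota(\mu)\in\{0,\dots,|\mathcal M|-1\}$, and define

$$\tau(\kappa)=\sum_\mu n^{4\iota(\mu)}\tau_\mu(\kappa),\qquad\lambda_w=\frac1{q_w}\sum_Se_S\gamma_{S,w}.$$

The weights $\lambda_w$ do not depend on the label.

Apply Lemma 7 separately to each $\Omega_g$. This gives the values $\tau(\kappa_w)$ and the histogram $H_g$ with weights $\lambda_w$. By (2), (4) and (7), the total cost is

$$O\big(|\Omega|u+dTu\big)=O(nu/m+n)=O(kn).$$

The results for $\Omega_g$ are correct whenever its keys are integers in $[0,T)$, regardless of the other groups.

**Step 4: Reconstruct the monomials.** Fix a label $\mu=(\mathbf s,I,\alpha)$ whose case is valid at $x$. Let $G\in\mathbb A$ be as in Lemma 9, with $X_i=X_{i,s_i}$, and let $G_S$ be its coordinates. Each $\phi_{q,\chi}$ is a ring homomorphism, so

$$\tau_\mu(\kappa_w)\equiv v_{I,q_w}\,\phi_w(G)\pmod{q_w}\qquad(w\in\Omega_g,\ g\in I).$$

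Define

$$E_{S,\mu}=\sum_{g\in I}\sum_{w\in\Omega_g}\frac{\gamma_{S,w}}{q_w}\,\tau_\mu(\kappa_w).$$

By (5) and the congruence $\sum_{q\mid\Pi_I}v_{I,q}\Pi_I/q\equiv1\pmod{\Pi_I}$,

$$E_{S,\mu}\equiv\sum_{q\mid\Pi_I}\frac{v_{I,q}G_S}{q}\equiv\frac{G_S}{\Pi_I}\pmod1.$$

Thus $z_{S,\mu}=E_{S,\mu}-G_S/\Pi_I$ is an integer. By Lemma 9 and (3),

$$|E_{S,\mu}-z_{S,\mu}|\le2^{-\ell}\le1/8.\tag{8}$$

Multiply the definition of $z_{S,\mu}$ by $\Pi_Ie_S$ and sum over $S$. This gives

$$G=\Pi_I\Big(\sum_{g\in I}\sum_{\kappa<T}\tau_\mu(\kappa)\,H_g(\kappa)-\sum_Se_S\,z_{S,\mu}\Big).\tag{9}$$

The histograms are already available. It remains to compute the integers $z_{S,\mu}$, and low precision suffices for this.

Put $\tilde\gamma_{S,w}=\lfloor n^2\gamma_{S,w}/q_w\rfloor$. Consider a group $g$ whose keys are integers in $[0,T)$. For every label $\mu'$, valid or not, the integer

$$\tilde E^{\,g}_{S,\mu'}=\sum_{w\in\Omega_g}\tilde\gamma_{S,w}\,\tau_{\mu'}(\kappa_w)$$

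lies between $0$ and $|\Omega|n^2\ell^2<n^4$. These integers are therefore the digits, in base $n^4=2^{4u}$, of

$$\sum_{w\in\Omega_g}\tilde\gamma_{S,w}\,\tau(\kappa_w).$$

Apply Lemma 6(3) to the matrix $(\tilde\gamma_{S,w})$ and the vector $(\tau(\kappa_w))_{w\in\Omega_g}$. It gives all the $\tilde E^{\,g}_{S,\mu'}$ at cost $O(|\Omega_g|+Ku|\mathcal M|)$. We do this separately for each group. By (4) and (7), the total cost is $O(n+K\ell)=O(n)$.

For our valid label $\mu$,

$$\Big|E_{S,\mu}-n^{-2}\sum_{g\in I}\tilde E^{\,g}_{S,\mu}\Big|\le\frac{|\Omega|\ell^2}{n^2}\le\frac18.$$

Together with (8), this shows that $\frac12+n^{-2}\sum_{g\in I}\tilde E^{\,g}_{S,\mu}$ has integer part $z_{S,\mu}$ and fractional part in $[1/4,3/4]$. It lies in $[0,n^2)$. So Lemma 6(1) computes $z_{S,\mu}$ at cost $O(d+u)$.

Let $F_\mu(x)$ be the output obtained by substituting the computed values into the right side of (9). We build this subprogram for every label. By (2) and (7), the total cost is

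$$O\big(|\mathcal M|\,(K(d+u)+dT)\big)=O(n).$$

By Lemma 9,

$$|F_\mu(x)-x^\alpha|\le2^{-n/2}\quad\text{whenever the case of }\mu\text{ is valid at }x.\tag{10}$$

**Step 5: Combine the cases.** Define

$$R_\alpha(x)=\max_{(\mathbf s,I)}\ \min\big\{F_{(\mathbf s,I,\alpha)}(x),\ \psi_{\mathbf s,I}(x)\big\}.$$

Computing all the $R_\alpha$ costs $O(|\mathcal M|)$.

An invalid case contributes a negative number, and $x^\alpha\ge0$. By (10), a valid case contributes at most $x^\alpha+2^{-n/2}$. By (b), some valid case has $\psi_{\mathbf s,I}(x)\ge1\ge x^\alpha$, and this case contributes at least $x^\alpha-2^{-n/2}$. Hence $|R_\alpha(x)-x^\alpha|\le2^{-n/2}$ on all of $[0,1]^d$.

The five steps cost $O(kn)$ in total, which proves Theorem 3. ∎

### C.5. Proof of Theorem 4

Use the network of Theorem 3 with output $\sum_\alpha c_\alpha R_\alpha$. Each $R_\alpha$ occupies one channel, so the output layer has at most $M\le2^k$ weights, namely the $c_\alpha$. The error is at most $\varepsilon\sum_\alpha|c_\alpha|$.

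Rescaling $\varepsilon$ by this fixed factor changes (1) by $O_P(1)$, which gives the upper limit. For $p\ge2$, the determinant of the Hessian at the origin is a nonzero polynomial in the coefficients of $P$. It is therefore nonzero for almost every $P$, and Theorem 1 gives the lower limit. ∎

## D. Proof of Theorem 5

We use Newton's method with doubling precision, updating an approximate reciprocal of the derivative at the same time. Put $g(x)=1/\partial_yF(x,f(x))$. Define $\Phi(x,y,z)=(y',z')$ by

$$y'=y-zF(x,y),\qquad z'=z\big(2-z\,\partial_yF(x,y')\big).$$

Both components are polynomials of degree at most $p^2+1$ in $d+2$ variables.

Suppose that $e=\max\{|y-f(x)|,|z-g(x)|\}\le1$. Taylor's formula gives, uniformly in $x$,

$$y'-f=(y-f)\Big(1-\frac zg\Big)+O_{F,f}(e^2)=O_{F,f}(e^2).$$

Hence $\partial_yF(x,y')=1/g+O_{F,f}(e^2)$, and

$$z'-g=-\frac{(z-g)^2}{g}+O_{F,f}(e^2).$$

So the error after one step is at most $Ae^2$, for a constant $A\ge1$ that depends only on $F$ and $f$.

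Put $e_i=2^{-2^i}/(2A)$, so that $Ae_i^2=e_{i+1}/2$. By universal approximation, a fixed program approximates $(f,g)$ uniformly to within $e_0$.

Fix a box containing all $(x,y,z)$ with $x\in[0,1]^d$ and $e\le1$. After an affine rescaling, the program of Appendix C approximates $\Phi$ on this box to within $e_{i+1}/2$, at cost

$$O\big(d\log(2p)\,2^i\big)+O_{F,f}(1).$$

Composing with this program reduces the error from $e_i$ to $e_{i+1}$.

Stop at the first $i$ with $2^i\ge\log(1/\varepsilon)$. The leading costs form a geometric series with sum $O(d\log(2p)\log(1/\varepsilon))$. The remaining costs sum to $O_{F,f}(\log\log(1/\varepsilon))$. Converting the program to a ResNet by Sec. A.1 completes the proof. ∎
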